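\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\hat}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\trace}{trace}

\title{The Learning Angle of a Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How far must a population turn away from the direction of steepest payoff ascent in order to learn a mixed equilibrium? We measure this angle in the game restricted to the equilibrium's support. In a symmetric two-player game with independent standard normal payoffs, condition on an equilibrium with a given support of size $n$ and index $+1$. We show that any fixed positive angle suffices for local asymptotic stability, except with probability exponentially small in $n$. The stabilizing dynamic is Lipschitz and depends on the game. Nonlinearity is essential: with the same kind of probability, every dynamic with a nonzero derivative at the equilibrium needs an angle larger than an absolute constant. We also give a deterministic spectral condition for a small angle, and we compute the angle exactly for a class of perturbed coordination games.
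\end{abstract}

\section{Introduction}

\citet{Hofbauer2003} called a Nash equilibrium \emph{learnable} if some myopic adjustment dynamic \citep{Swinkels1993} makes it asymptotically stable. Myopia only asks that the motion of the population never make an obtuse angle with the vector of payoffs. To see how little this is, take the symmetric game in which the row player gets

\begin{center}
\begin{tabular}{|c|c|c|c|}
  \hline
   & a & b & c \\ \hline
  a & 2 & 1.01 & 0.99 \\ \hline
  b & 0.99 & 2 & 1.01 \\ \hline
  c & 1.01 & 0.99 & 2 \\ \hline
\end{tabular}
\end{center}

The uniform equilibrium is learnable. But any dynamic that learns it must at some states move at $89$ degrees or more from the direction of steepest payoff ascent. At those states the motion has almost nothing to do with payoffs.

In generic symmetric two-player games, learnability is equivalent to index $+1$. Necessity follows from \citet{DR2003}. Sufficiency was stated by Hofbauer and proved by \citet{Du2026}, who rotates the payoff vector in suitable planes, by angles that may be close to $90$ degrees. This suggests that the index might be the only obstacle merely because such angles are allowed. We therefore ask for the smallest angle with which an equilibrium can be learned, and call it the \emph{learning angle}. It is measured among the strategies that the equilibrium uses.

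Our main result is that, with independent Gaussian payoffs, the learning angle of an index $+1$ equilibrium tends to zero in probability as its support grows. Steepest ascent itself is very unstable there: about half of its eigenvalues have positive real part. Even so, if we replace Hofbauer's $90$ degrees by one degree, a typical equilibrium with a large enough support is still learnable exactly when its index is $+1$. Dynamics that are linear near the equilibrium, like Du's, cannot achieve this for small angles. As in Du's theorem, stability is local and the dynamic is chosen for the game. We do not bound the size of the basin of attraction.

The cosine of our angle is the correlation between growth rates and payoffs. \citet{Sandholm2014} showed that a strict equilibrium is locally stable when this correlation is bounded away from zero near it. We do not know of earlier work on the best correlation attainable at a mixed equilibrium. For linear dynamics the question is a relative version of the nearest stable matrix problem \citep{GS2017,NP2026}. \citet{GTZ2016} study a different kind of nonlinear stabilization, by higher-order terms in infinite dimensions. From Du we take the use of the real Schur form and the pairing of positive eigenvalues. From control theory we take the passage to projective space \citep{CK2000} and the construction of a feedback from a Lyapunov function \citep{Artstein1983}. The main new steps are Lemma~\ref{lem:drag}, which drags unstable eigenvectors along paths of approximate eigenvectors until they become stable, and Lemma~\ref{lem:slow}, which handles eigenvalues near zero.

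\section{Model and results}\label{sec:model}

A symmetric game is an $n$-by-$n$ matrix $A$. At a state $x$ in the simplex $\Delta\subset\R^n$, strategy $i$ earns $(Ax)_i$. A state is a Nash equilibrium if all strategies in its support earn the maximal payoff. Let $T$ be the space of vectors whose coordinates sum to zero, and let $\pi(x)$ be the orthogonal projection of $Ax$ on $T$. In the interior of $\Delta$, steepest ascent $\dot x=\pi(x)$ is the projection dynamic \citep{LS2008}. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and a prime for transposition.

Following \citet{Du2026}, a \emph{myopic adjustment dynamic} is $\dot x=f(x)$, where $f:\Delta\to T$ is Lipschitz, $f_i(x)\ge0$ whenever $x_i=0$, $f$ vanishes at Nash equilibria, and $f(x)'Ax\ge0$. For $\theta\in[0,\pi/2]$, we call such a dynamic \emph{$\theta$-aligned} if
\[
f(x)'Ax\ \ge\ \cos\theta\;|f(x)|\,|\pi(x)|\qquad\text{for all }x\in\Delta .
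\]
The \emph{learning angle} $\theta(\hat x)$ of a fully mixed equilibrium $\hat x$ is the infimum of those $\theta$ for which some $\theta$-aligned dynamic makes $\hat x$ asymptotically stable. It is infinite if $\hat x$ is not learnable.

Put $d=n-1$, and identify $T$ with $\R^d$ by an orthonormal basis. Then $\pi(x)=B(x-\hat x)$, where the $d$-by-$d$ matrix $B$ is the compression of $A$ to $T$. We call $\hat x$ \emph{regular} if $B$ is nonsingular. Its index is then $\sign\det(-B)$ \citep[Section 3]{Du2026}, so it is $+1$ exactly when $B$ has an even number of positive eigenvalues.

For an equilibrium that is not fully mixed, we define $B$, the index and the learning angle in the game restricted to its support. Regularity then also requires that unused strategies be strictly worse. A stabilizing dynamic of the restricted game extends, near a regular $\hat x$, to a stabilizing myopic adjustment dynamic of the whole game.\footnote{Let $f_0$ be the restricted dynamic. Let $\zeta$ be the part of $x$ outside the support, $\sigma=\sum_i\zeta_i$ and $\xi=x-\zeta+\sigma\hat x$. Set $f(x)=f_0(\xi)+\sigma\hat x-\zeta$, so that $\dot\xi=f_0(\xi)$ and $\dot\zeta=-\zeta$. Near $\hat x$ we have $f(x)'Ax\ge f_0(\xi)'A\xi-C\sigma|f_0(\xi)|+c\sigma\ge0$ for some $C,c>0$. Now multiply $f$ by a cutoff around the isolated equilibrium $\hat x$. We claim no bound on the angle off the face.}

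\begin{theorem}\label{thm:main}
Let the entries of an $N$-by-$N$ game be independent and standard normal. Fix a set $S$ of $n\ge2$ strategies, and condition on the game having an equilibrium $\hat x$ with support $S$. Then $\hat x$ is almost surely regular, and it has index $+1$ with probability $1/2$. Moreover:
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there are $C,c>0$, depending only on $\epsilon$, such that
\[
\Pr\bigl(\hat x\text{ has index }+1\text{ and }\theta(\hat x)>\epsilon\bigr)\le Ce^{-cn}.
\]
\item[(b)] There are absolute constants $\theta_0,C,c>0$ such that, with probability at least $1-Ce^{-cn}$, $\hat x$ is unstable under every $\theta_0$-aligned dynamic of the restricted game that has a nonzero derivative at $\hat x$.
\end{enumerate}
\end{theorem}

Behind part (a) is a deterministic result, which requires no assumption on eigenvectors. Let $R_\rho=\{\lambda\in\C:\rho\le|\lambda|\le1\}$.

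\begin{theorem}\label{thm:ring}
For all $\epsilon>0$, $\rho\in(0,1]$ and $L\ge1$ there is $\gamma>0$ with the following property. If a regular equilibrium $\hat x$ of a symmetric game of any size has index $+1$, $\|B\|\le L$, and the spectrum of $B$ is within Hausdorff distance $\gamma$ of $R_\rho$, then $\theta(\hat x)\le\epsilon$.
\end{theorem}

Two families of games show the range of possibilities.

\begin{theorem}\label{thm:examples}
In each of the following games the uniform state $\hat x$ is a regular equilibrium of index $+1$.
\begin{enumerate}
\item[(a)] Let $n\ge3$ be odd and $A=I+K$, where $K$ is skew-symmetric with zero row sums and $0<\|K\|\le1$. Then $\theta(\hat x)=\pi/2-\arctan\|K\|$.
\item[(b)] Let $n\ge5$, and let $A_{ij}=1$ if $i\equiv j+1 \pmod n$ and $A_{ij}=0$ otherwise. Then $\theta(\hat x)\le\pi/n$.
\end{enumerate}
\end{theorem}

Up to an additive constant, the game in the introduction is of type (a), with $\|K\|=\sqrt3/100$. Part (a) also shows that a large support alone does not make the angle small. The game in (b) is the hypercycle, whose uniform equilibrium is unstable under the replicator dynamic for $n\ge5$ \citep{HS1998}.

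\section{A reformulation}\label{sec:reformulation}

We use the payoff vector $z=B(x-\hat x)$ as the state. For $0<\delta<1$, a \emph{$\delta$-steering} is a Lipschitz map $v:\R^d\to\R^d$, positively homogeneous of degree one, with
\[
|v(z)-z|\le\delta|z|.
\]
We call $B$ \emph{$\delta$-stabilizable} if, for some $\delta$-steering and some $C,c>0$, all solutions of
\begin{equation}\label{eq:z}
\dot z=Bv(z)
\end{equation}
satisfy $|z(t)|\le Ce^{-ct}|z(0)|$ for $t\ge0$.

Given such a steering, let $f(x)=\chi(x)v(\pi(x))$, where $\chi\ge0$ is smooth, equals $1$ near $\hat x$, and vanishes on the boundary of $\Delta$. A regular $\hat x$ is the only interior equilibrium, so $f$ is a myopic adjustment dynamic. It is $(\arcsin\delta)$-aligned, and near $\hat x$ it induces \eqref{eq:z}. Hence
\begin{equation}\label{eq:angle}
B\text{ is $\delta$-stabilizable}\quad\Longrightarrow\quad\theta(\hat x)\le\arcsin\delta .
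\end{equation}
Stabilizability is preserved by positive scaling and by orthonormal changes of basis.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $B(I+E)$ is $\delta$-stabilizable and $\delta+2\|E\|<1$, then $B$ is $(\delta+2\|E\|)$-stabilizable.
\item[(b)] If $B$ is block upper triangular and its diagonal blocks are $\delta$-stabilizable, then so is $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), replace $v$ by $(I+E)v$.

For (b), first add a forcing term of norm at most $ae^{-ct}$ to an exponentially stable equation \eqref{eq:z}. Choose a time $t_0$ over which the unforced flow at least halves the norm. By Gronwall's inequality,
\begin{equation}\label{eq:forcing}
|z((j+1)t_0)|\le\tfrac12|z(jt_0)|+C'ae^{-cjt_0}.
\end{equation}
So $|z(t)|$ is at most $|z(0)|+a$ times a fixed, exponentially decaying function. Now steer each block by its own steering. The blocks are orthogonal, so this is a $\delta$-steering. The last block decays exponentially, and \eqref{eq:forcing} gives the same for the others, one at a time.
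\end{proof}

\section{Proofs of Theorems \ref{thm:ring} and \ref{thm:examples}}

\subsection{Dragging eigenvectors}

Fix $\delta$ and a nonsingular $B$. A velocity $w$ is \emph{admissible} at $z\ne0$ if $|B^{-1}w-z|<\delta|z|$. These velocities form an open convex set.

Suppose that $\R^d$ carries the structure of a complex vector space of dimension $m=d/2$, not necessarily compatible with the Euclidean norm. A complex line through the origin is \emph{free} if there is $\mu\in\C$ such that $\mu z$ is admissible at every nonzero $z$ on the line. It is \emph{contracting} if $\mu$ can be chosen with $\Re\mu<0$. On a free line we can hold the direction of the state still, and therefore move it slowly any way we like.

\begin{lemma}\label{lem:drag}
Let $\Lambda$ be a complex-linear map whose $m$ eigenvalues have distinct real parts, such that $\Lambda z$ is admissible at every $z\neq0$. Suppose that every eigenline of $\Lambda$ is joined to a contracting line by a path of free lines. Then $B$ is $\delta$-stabilizable.
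\end{lemma}

\begin{proof}
The free lines and the contracting lines form open subsets $U\supset U_-$ of the projective space $\C P^{m-1}$. Let $z_j$ be coordinates in an eigenbasis of $\Lambda$, and let $a_j$ be the real parts of the eigenvalues. Put
\[
|z|_*^2=\sum_j|z_j|^2,\qquad p_j=\frac{|z_j|^2}{|z|_*^2},\qquad \ell=\sum_ja_jp_j .
\]
Then $\ell$ is a smooth function on $\C P^{m-1}$. Its derivative along $\Lambda z$ is $2\sum_jp_j(a_j-\ell)^2$, which is positive except at the eigenlines.

On a connected manifold of dimension at least two, compactly supported diffeomorphisms act transitively on tuples of distinct points of any given length. Apply this in each component of $U$ that contains an eigenline. We obtain a diffeomorphism $\Phi$ of $\C P^{m-1}$, equal to the identity outside a compact subset of $U$, that carries every eigenline into $U_-$. (If $m=1$, take the identity.) Let $h=\ell\circ\Phi^{-1}$, viewed also as a function of $z\ne0$. All its critical points lie in $U_-$.

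If the line of $z$ is not in $U_-$, then some admissible $w$ has $dh_z(w)>0$. Indeed, if the line is outside $U$, it is not an eigenline and $h=\ell$ near it, so $w=\Lambda z$ works. If the line is in $U\setminus U_-$, then some $\mu z$ is admissible and $dh_z(\mu z)=0$. Since $dh_z\ne0$, a small change of $\mu z$ works.

These $z$ form a compact subset of the unit sphere. Cover it by finitely many open sets, on each of which one constant vector $w$ is admissible and $dh(w)$ has a positive lower bound. For large $\nu$, the function
\[
V(z)=\log|z|_*-\nu h(z)
\]
has $dV(w)<0$ on each of these sets. Near any other point of the sphere, a field $w=\mu z$ with $\Re\mu<0$ is admissible. It has $dV(w)=\Re\mu<0$, whatever $\nu$ is.

Admissibility and the inequality $dV(w)<0$ are convex conditions on $w$. So a partition of unity gives a smooth admissible field $w(z)$ along the sphere with $dV(w)\le-c<0$. Extend it homogeneously, and let $v=B^{-1}w$. This is a $\delta$-steering, and $e^V$ decays exponentially along \eqref{eq:z}. Finally, $e^{V(z)}/|z|$ is bounded above and below by positive constants.
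\end{proof}

\subsection{Two normal cases}

We prove Theorem \ref{thm:examples} first. In (a), let $\kappa=\|K\|$. Since $d$ is even, $T$ is an orthogonal sum of planes on which $B$ acts as multiplication by $\lambda_j=1+i\kappa_j$, where $\kappa=\kappa_1\ge\dots\ge\kappa_m\ge0$. In particular, $\det(-B)>0$.

For $y=x-\hat x$ we have $y'By=|y|^2$ and $|By|\le\sqrt{1+\kappa^2}\,|y|$. So the angle between $y$ and $\pi(x)$ is at most $\arctan\kappa$. If $f$ is $\theta$-aligned with $\theta\le\pi/2-\arctan\kappa$, then $y'f(x)\ge0$, and the distance to $\hat x$ never falls. This is the lower bound.

For the upper bound, let $1>\delta>1/|\lambda_1|=\sin(\pi/2-\arctan\kappa)$. Let $\Lambda$ be a small complex diagonal perturbation of $B$ with distinct real parts. The first coordinate line is contracting, because the disc $|\mu-\lambda_1|<\delta|\lambda_1|$ has radius greater than $1$. Every line in the span of the first and $j$th coordinate lines is free, because there
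\[
|\lambda_jB^{-1}z-z|\le\frac{\kappa}{|\lambda_1|}|z|<\delta|z|.
\]
Lemma \ref{lem:drag} and \eqref{eq:angle} complete the proof of (a).

In (b), $B$ is orthogonal, and its eigenvalues are the $n$th roots of unity other than $1$. So the index is $+1$. By Lemma \ref{lem:basic}(b) we may discard the stable eigenvalue $-1$, if it is present. What remains is multiplication by $\lambda_j=e^{2\pi ij/n}$, $1\le j<n/2$, on orthogonal planes. The last $\lambda_j$ has negative real part. On the span of two consecutive coordinate lines, $\mu=(\lambda_j+\lambda_{j+1})/2$ gives $|\mu B^{-1}z-z|=\sin(\pi/n)|z|$. So Lemma \ref{lem:drag} applies with $\Lambda=B$ whenever $\delta>\sin(\pi/n)$. \qed

\subsection{The general case}

By \eqref{eq:angle}, Theorem \ref{thm:ring} follows from the next statement.

\begin{proposition}\label{prop:ring}
For all $\delta\in(0,1)$, $\rho\in(0,1]$ and $L\ge1$ there is $\gamma>0$ such that a real square matrix $B$ is $\delta$-stabilizable whenever $\|B\|\le L$, $\det(-B)>0$, and its spectrum is within Hausdorff distance $\gamma$ of $R_\rho$.
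\end{proposition}

\begin{proof}
Constants in $O(\cdot)$ depend only on $\rho$ and $L$. We choose a small $\beta\le\rho/4$ first, and then a much smaller $\gamma$.

\emph{Step 1: clearing the real axis.} Call an eigenvalue \emph{flat} if $|\Im\lambda|<\beta$. A flat eigenvalue has $\rho-2\beta\le|\Re\lambda|\le1+\beta$. Take a real Schur form of $B$ with three groups of eigenvalues, in this order: those that are not flat, the flat ones with positive real part (sorted by real part), and the flat ones with negative real part. The last group is already stable, and by Lemma \ref{lem:basic}(b) we discard it.

We will alter 2-by-2 diagonal blocks. Each block $D$ involved has norm $O(1)$ and determinant at least $\rho^2/4$, so $\|D^{-1}\|=O(1)$. Hence any number of disjoint diagonal blocks can be changed by $O(\beta)$ each through right multiplication by $I+E$, with $E$ block diagonal and $\|E\|=O(\beta)$. This preserves the block triangular form. We do it three times.

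First, a flat conjugate pair has a block $\left(\begin{smallmatrix}a&p\\-q&a\end{smallmatrix}\right)$ with $0<pq<\beta^2$. After exchanging the two basis vectors if necessary, $|q|<\beta$. Replace $q$ by zero. The second group now forms an upper triangular matrix with a nondecreasing diagonal. Its size is even, because $\det(-B)>0$. Consecutive diagonal entries differ by $O(\beta)$, because every point of $[\rho,1]$ is within $\gamma$ of a flat eigenvalue.

Second, pair consecutive diagonal entries of this group, and make the replacement
\[
\begin{pmatrix}a_1&t\\0&a_2\end{pmatrix}\ \longrightarrow\
\begin{pmatrix}a&\tilde t\\-\beta^2/\tilde t&a\end{pmatrix}.
\]
Here $\tilde t=t$ if $|t|\ge\beta$ and $\tilde t=\beta$ otherwise, and $a=a_1+O(\beta)$ is chosen so that $a+i\beta\in R_\rho$. The new eigenvalues are $a\pm i\beta$.

Third, add multiples of the identity, each smaller than $\gamma$, to the 2-by-2 blocks, so that different blocks have different real parts.

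The result is $\tilde B=B(I+E)$ with $\|E\|=O(\beta)$. Fix $\beta$ so that $\|E\|\le\delta/4$. The eigenvalues of $\tilde B$ are $\lambda_1,\dots,\lambda_m$ and their conjugates, with $\Im\lambda_j\ge\beta$. The set $\{\lambda_j\}$ is within Hausdorff distance $O(\gamma)$ of the connected set $\{\lambda\in R_\rho:\Im\lambda\ge\beta\}$. Indeed, each point of the latter is within $O(\gamma)$ of a point of $R_\rho$ with imaginary part at least $\beta+\gamma$, and hence of an eigenvalue that is not flat. The other inclusion holds by hypothesis and construction. So some $\lambda_j$ has negative real part, and any two $\lambda_j$ are linked by a chain of others with steps $O(\gamma)$.

\emph{Step 2: linking the eigenlines.} Let $u_j\in\C^{2m}$ be a unit eigenvector for $\lambda_j$. Taking real parts maps the complex span of the $u_j$ isomorphically onto $\R^{2m}$. This gives $\R^{2m}$ a complex structure for which $\tilde B$ is complex-linear. We apply Lemma \ref{lem:drag} to $\tilde B$, with $\Lambda=\tilde B$ and with $\delta/2$ in place of $\delta$. An eigenline with $\Re\lambda_j<0$ is contracting. So it suffices to join eigenlines $j$ and $k$ by free lines when $|\lambda_j-\lambda_k|=O(\gamma)$.

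Choose phases so that the inner product of $u_j$ and $u_k$ is nonnegative. For $t\in[0,1]$ and real $\phi$, let $u=e^{i\phi}((1-t)u_j+tu_k)$. Then $|u|\ge1/\sqrt2$, and
\begin{equation}\label{eq:approx}
|\tilde Bu-\lambda_ju|=O(\gamma),\qquad|\lambda_j\tilde B^{-1}u-u|=O(\gamma).
\end{equation}
Since $|\lambda_j|\le\|\tilde B\|\le2L$, taking real parts in the first estimate gives
\[
\beta\,|\Im u|\le4L\,|\Re u|+O(\gamma).
\]
Thus $z=\Re u$ satisfies $|z|\ge\beta/(10L)$ when $\gamma$ is small. By the second estimate in \eqref{eq:approx}, the velocity $\Re(\lambda_ju)$ is admissible at $z$ once $\gamma$ is a small enough multiple of $\delta\beta$. This holds for every $\phi$, so the line with parameter $t$ is free, with $\mu=\lambda_j$.

Therefore $\tilde B$ is $(\delta/2)$-stabilizable, and Lemma \ref{lem:basic}(a) finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

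The spectrum of a Gaussian matrix fills a disc, so Proposition \ref{prop:ring} does not cover its eigenvalues near zero. We treat those first. We then prove both parts of the theorem for an unconditioned Gaussian matrix, and finally condition on the equilibrium.

\subsection{Eigenvalues near zero}

In the next lemma, the second block may need a large correction relative to its own size. Condition \eqref{eq:leak} forces it to be a small part of the whole payoff vector on average, which makes the correction affordable.

\begin{lemma}\label{lem:slow}
For all $\delta\in(0,1/2)$ and $\Gamma>0$ there is $r>0$ with the following property. Let $B=\left(\begin{smallmatrix}B_1&Y\\0&B_2\end{smallmatrix}\right)$, where $\|B\|\le4$, $B_1$ is $\delta$-stabilizable, $\|B_2\|\le r$ and $\det(-B_2)>0$. Suppose that
\begin{equation}\label{eq:leak}
|z_2|\le\frac{\delta}{320}|z|+\Gamma|Bz|\qquad\text{for all }z=(z_1,z_2).
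\end{equation}
Then $B$ is $2\delta$-stabilizable.
\end{lemma}

\begin{proof}
Put $\tau=2000\Gamma/\delta$ and $g_0=16e^{8\tau}$, and choose $r$ with $e^{r(1+g_0)\tau}\le5/4$.

Write $B_2=PW$, with $P$ symmetric positive definite and $W$ orthogonal. The matrix $-W'$ has determinant $1$, so it consists of plane rotations by angles in $[0,\pi]$ and of fixed directions. Dividing the angles by three gives an orthogonal $Q$ with
\[
u'Qu\ge\tfrac12|u|^2\quad\text{for all }u,\qquad WQ^2=-Q'.
\]
Let $v_1$ be a stabilizing $\delta$-steering for $B_1$, and define
\[
v(z)=\bigl(v_1(z_1),\ z_2+g(z)Q^2z_2\bigr),\qquad g(z)=\min\Bigl\{g_0,\ \frac{\delta|z|}{|z_2|}\Bigr\},
\]
with $g=g_0$ when $z_2=0$. The vector $g(z)z_2$ is the projection of $g_0z_2$ on the ball of radius $\delta|z|$, so it is Lipschitz in $z$. Thus $v$ is a $2\delta$-steering, and $|\dot z|\le8|z|$ along \eqref{eq:z}.

If $z_2(0)=0$, then $z_2$ stays zero. Otherwise, by homogeneity, we may assume that $u=z_2(0)$ is a unit vector. By the choice of $r$, $|z_2(t)-u|\le1/4$ on $[0,\tau]$. We claim that
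\begin{equation}\label{eq:gain}
\int_0^\tau g\,dt\ge8\tau .
\end{equation}

If $g=g_0$ at some time in $[0,\tau]$, then $\delta|z|\ge\frac34g_0e^{-8\tau}=12$ throughout, so $g\ge8$ throughout. In the remaining case, $g=\delta|z|/|z_2|$ throughout. If \eqref{eq:gain} fails, then $\int_0^\tau|z|\,dt\le10\tau/\delta$. So there are $t_1\in[0,\tau/4]$ and $t_2\in[3\tau/4,\tau]$ with $|z(t_i)|\le40/\delta$. Let $w=\int_{t_1}^{t_2}v(z)\,dt$. Then
\[
|w|\le20\tau/\delta,\qquad|Bw|=|z(t_2)-z(t_1)|\le80/\delta .
\]
Also $(Qu)'(I+gQ^2)u\ge(1+g)/2$, and hence $(Qu)'(I+gQ^2)z_2(t)\ge1/4$. Integrating gives $|w_2|\ge\tau/8$. Now \eqref{eq:leak}, applied to $w$, yields $\tau/8\le\tau/16+80\Gamma/\delta$. This contradicts the choice of $\tau$ and proves \eqref{eq:gain}.

The function $V=z_2'P^{-1}z_2$ satisfies
\[
\dot V=2z_2'Wz_2-2g\,z_2'Q'z_2\le(2-g)|z_2|^2 .
\]
By \eqref{eq:gain},
\[
V(\tau)-V(0)\le2\tau\cdot\tfrac{25}{16}-8\tau\cdot\tfrac9{16}<-\tau\le-\frac{\tau}{\|P^{-1}\|}V(0).
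\]
So $V$ falls by a fixed factor in every period of length $\tau$, whatever $z_1$ is. Thus $z_2$ decays exponentially, and by \eqref{eq:forcing} so does $z_1$.
\end{proof}

\subsection{The unconditioned case}

Let $G$ be a $d$-by-$d$ matrix of independent standard normal entries, and let $X=G/\sqrt d$. We call an event \emph{typical} if it fails with probability at most $Ce^{-cd}$, where $C,c>0$ may depend on fixed parameters but not on $d$. We use four standard facts.

\begin{enumerate}
\item[(G1)] A $p$-by-$q$ matrix of independent $N(0,1/d)$ entries, with $p\ge q$, has expected norm at most $(\sqrt p+\sqrt q)/\sqrt d$. Except with probability $2e^{-dt^2/2}$, its singular values lie between $(\sqrt p-\sqrt q)/\sqrt d-t$ and $(\sqrt p+\sqrt q)/\sqrt d+t$ \citep[Theorem II.13]{DS2001}. In particular, typically $\|X\|\le3$.

\item[(G2)] The empirical distribution of the eigenvalues of $X$ typically lies in any given weak neighborhood of the uniform distribution on the unit disc. This follows from the large deviation principle of \citet{BZ1998}.

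\item[(G3)] For fixed $\gamma>0$ and $s\in(0,1)$, typically the spectral radius of $X$ is at most $1+\gamma$, and at least $sd/4$ singular values of $X$ are at most $s$.\footnote{Fix $m$ with $(m+3)^{1/m}\le1+\gamma$. With probability tending to one, $\|X\|\le3$, $\|X^m\|\le m+2$ \citep{BY1986}, and at least $sd/4$ singular values are at most $s/2$, since their limiting density on $[0,2]$ is $\sqrt{4-x^2}/\pi$ \citep{MP1967}. By Gaussian isoperimetry, $X$ is typically within any fixed distance $\eta$ of a matrix with these three properties. For small $\eta$ this gives $\|X^m\|\le m+3$ and the claim about singular values.}

\item[(G4)] Order the real eigenvalues and the conjugate pairs of $X$ by a rule that depends only on the spectrum. Take the corresponding real Schur form, with 2-by-2 blocks $\left(\begin{smallmatrix}a&p\\-q&a\end{smallmatrix}\right)$, making the finitely many remaining choices of basis at random. Given the spectrum, the entries above the diagonal blocks are independent $N(0,1/d)$ variables, independent of those blocks. In a block with eigenvalue $\lambda$, the number $\xi=|p-q|$ has density proportional to $\xi(\xi^2+4(\Im\lambda)^2)^{-1/2}e^{-d\xi^2/2}$. See \citet{Edelman1997} or \citet[Section 2.1]{BF2023}.\footnote{These sources list the real eigenvalues first. The order does not matter: a pair of diagonal blocks $D_i,D_j$ contributes to the Jacobian the absolute determinant of $Z\mapsto ZD_i-D_jZ$, which depends only on their eigenvalues.}
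\end{enumerate}

The density in (G4) is a Rayleigh density times a decreasing function, so $\Pr(\xi>\gamma)\le e^{-d\gamma^2/2}$. Hence, typically, every diagonal block is within $\gamma$ of a normal matrix with the same eigenvalues.

\begin{proposition}\label{prop:ginibre}
Fix $\delta\in(0,1/3)$. Typically, if $\det(-X)>0$, then $X$ is $3\delta$-stabilizable.
\end{proposition}

\begin{proof}
We choose the constants in the following order. Define $s$ by $10\sqrt s=\delta/320$, and put $\Gamma=5/\sqrt s$. Take $r$ from Lemma \ref{lem:slow}. Choose $\rho>0$ with $5\rho\le r$ and $2\rho^2\le s/100$. Take $\gamma$ from Proposition \ref{prop:ring} for $\delta$, $\rho$ and $L=4$, and decrease it so that $12\gamma\le s\rho$. Each assertion below holds typically.

Among the non-real conjugate pairs of modulus at least $\rho$, call the one closest to the point $\rho$ the \emph{spare pair}. By (G2) it is within $\gamma$ of $\rho$. In the Schur form, put the eigenvalues of modulus less than $\rho$ last, and put the spare pair just before them. Write
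\[
X=\begin{pmatrix}X_1&Y\\0&X_2\end{pmatrix},
\]
where $X_2$ contains the spare pair and the eigenvalues after it. By (G2), the size $k$ of $X_2$ is at most $2\rho^2d$. By (G2) and (G3), the spectrum of $X_1$ is within Hausdorff distance $\gamma$ of $R_\rho$.

The block of the spare pair is within $2\gamma$ of $\rho I$. We turn it into $\rho I$ by passing to $\tilde X=X(I+E)$, where $E$ is supported on that block and $\|E\|\le4\gamma/\rho\le s/3$. Then $\|\tilde X\|\le4$ and $\det(I+E)>0$. The block $X_1$ is unchanged, and the new lower block $\tilde X_2$ differs from $X_2$ only in the block of the spare pair.

\emph{The lower block is small.} The diagonal blocks of $\tilde X_2$ have norm at most $2\rho$. The part above them is the conditional expectation of a full $k$-by-$k$ Gaussian matrix given those entries. By Jensen's inequality and (G1), its expected norm is at most $2\sqrt2\,\rho$. By Gaussian concentration its norm is at most $3\rho$. So $\|\tilde X_2\|\le5\rho\le r$.

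\emph{Condition \eqref{eq:leak} holds.} By (G3), $|Xz|\le s|z|$ on a subspace of dimension at least $sd/4$. Intersecting it with $\{z_2=0\}$ shows that $X_1$ has at least $j=\lceil sd/8\rceil$ singular values of size at most $s$. So there is a matrix $F$ with $j$ orthonormal rows, depending only on $X_1$, such that $\|FX_1\|\le s$. By (G4), given the spectrum and $X_1$, the $j$-by-$k$ matrix $FY$ has independent $N(0,1/d)$ entries. Since $k\le sd/100$, (G1) shows that its least singular value is at least $\sqrt s/5$. Therefore
\[
\frac{\sqrt s}{5}|z_2|\le|FYz_2|\le|Xz|+s|z|\le|\tilde Xz|+2s|z| ,
\]
which is \eqref{eq:leak} for $\tilde X$.

\emph{Both blocks can be given index $+1$.} Suppose that $\det(-X)>0$. Then $\det(-X_1)$ and $\det(-\tilde X_2)$ have the same sign. If it is negative, move the first coordinate of the spare pair from the lower block to the upper one. The matrix remains block triangular. One eigenvalue $\rho$ changes blocks, so both signs become positive. The Hausdorff bound for the upper block, the norm bound for the lower block, and \eqref{eq:leak} all persist.

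The upper block is now $\delta$-stabilizable by Proposition \ref{prop:ring}. So $\tilde X$ is $2\delta$-stabilizable by Lemma \ref{lem:slow}, and $X$ is $3\delta$-stabilizable by Lemma \ref{lem:basic}(a).
\end{proof}

A linear correction cannot do the same, because it nearly preserves two traces and the geometric mean of the moduli of the eigenvalues.

\begin{proposition}\label{prop:linear}
There is an absolute constant $\theta_0>0$ such that, typically, $MX$ has an eigenvalue with positive real part for every real $M\ne0$ satisfying $z'Mz\ge\cos\theta_0\,|z|\,|Mz|$ for all $z$.
\end{proposition}

\begin{proof}
Scale $M$ so that $\|M\|=1$. For orthonormal $w,z$ we have $|w'Mz|\le\sin\theta_0$. So the skew part of $M$ has norm at most $\sin\theta_0$, and the eigenvalues of its symmetric part, which are nonnegative, differ by at most $2\sin\theta_0$. Given $\eta\in(0,1/3)$, we can therefore choose $\theta_0$ so that $M$ is always a positive multiple of some $I+E$ with $\|E\|\le\eta$.

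By Gram--Schmidt, $|\det G|$ is a product of independent variables $\chi_1,\dots,\chi_d$, where $\chi_j^2$ is chi-squared with $j$ degrees of freedom. We have $\E\chi_j^{-1/2}\le C_0j^{-1/4}$ with $C_0$ absolute, so $\E|\det X|^{-1/2}\le(C_0e^{1/4})^d$. By Markov's inequality, typically $|\det X|\ge a^d$ for an absolute $a>0$. By (G1) and (G2), typically also $\|X\|\le3$, $|\trace X|\le\eta d$ and $|\trace X^2|\le\eta d$.

Write $\langle\cdot\rangle$ for the average over the eigenvalues $\mu$ of $(I+E)X$. Then $|\mu|\le4$, $\langle\mu\rangle=O(\eta)$ and $\langle\mu^2\rangle=O(\eta)$, with absolute constants. If no $\mu$ has positive real part, then $\langle|\Re\mu|\rangle=O(\eta)$, and so
\[
(2a/3)^2\le|\det((I+E)X)|^{2/d}\le\langle|\mu|^2\rangle=2\langle(\Re\mu)^2\rangle-\Re\langle\mu^2\rangle=O(\eta).
\]
This is impossible if $\eta$ is a small enough absolute constant.
\end{proof}

\subsection{Conditioning on the equilibrium}

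A given large support is exponentially unlikely to carry an equilibrium, so we cannot simply divide by the probability of that event. For properties that do not depend on the orthonormal basis, the cost of conditioning is much smaller.

\begin{lemma}\label{lem:condition}
Under the conditional law of Theorem \ref{thm:main}, $\hat x$ is almost surely regular and has index $+1$ with probability $1/2$. For every Borel set $\mathcal F$ of $d$-by-$d$ matrices that is invariant under orthogonal conjugation,
\[
\Pr(B\in\mathcal F)\le2\sqrt n\,\Pr(G\in\mathcal F)^{1/4}.
\]
\end{lemma}

\begin{proof}
Let $H:\R^n\to T$ be the restricted payoff matrix followed by the projection on $T$. Before conditioning, $H$ is a standard Gaussian $d$-by-$n$ matrix. Its kernel is almost surely a line, and the restricted game has a fully mixed equilibrium $\hat x$ exactly when this line contains a positive vector.

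Restrict all rows of the game to the columns in $S$. The average of the rows in $S$ and the individual rows outside $S$ are isotropic Gaussian vectors, independent of each other and of $H$. So, given $H$, the probability that no unused strategy does better at $\hat x$ is a constant, and ties have probability zero. We may thus ignore the unused strategies.

Given the kernel, the restriction of $H$ to $\hat x^\perp$ has the standard Gaussian law reweighted by its absolute determinant. This is the linear Blaschke--Petkantschin formula for $d$ vectors in $\R^{d+1}$ \citep[Theorem 7.2.1]{SW2008}. The matrix $B$ is this restriction composed with the orthogonal projection $T\to\hat x^\perp$. That projection is an isometry except in one direction $u$, which it shrinks by the factor $b=1/(\sqrt n|\hat x|)\ge1/\sqrt n$. So, given $\hat x$, the law of $B$ is that of
\[
GD_u,\qquad D_u=I-(1-b)uu',
\]
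reweighted by $|\det G|/\E|\det G|$. This proves regularity, and shows that both signs of the determinant are equally likely.

Since $\E\chi_j\,\E\chi_{j+1}=j$, we have $\E(\det G)^2/(\E|\det G|)^2=\E\chi_n/\E\chi_1\le\sqrt{\pi n/2}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:tilt}
\Pr(B\in\mathcal F\mid\hat x)\le(\pi n/2)^{1/4}\,\Pr(GD_u\in\mathcal F)^{1/2}.
\end{equation}

The last probability does not depend on the unit vector $u$, so we may take $u$ to be uniform on the sphere. We now use the second moment computation for spiked covariance matrices, as in \citet{PWBM2018}. Let $\alpha=1-b^2$, and let $L_u$ be the density of the law of $GD_u$ relative to that of $G$. The rows of $GD_u$ are independent with covariance $I-\alpha uu'$, so a Gaussian integral gives
\[
\E[L_u(G)L_w(G)]=(1-\alpha^2(u'w)^2)^{-d/2}.
\]
For positive definite $P$, the average of $(w'Pw)^{-d/2}$ over the unit sphere is $(\det P)^{-1/2}$, by the formula for the volume of an ellipsoid. So the average of $L_u$ over $u$ has second moment $(1-\alpha^2)^{-1/2}\le1/b\le\sqrt n$. By Cauchy--Schwarz again, $\Pr(GD_u\in\mathcal F)\le n^{1/4}\Pr(G\in\mathcal F)^{1/2}$. Substituting in \eqref{eq:tilt} proves the lemma.
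\end{proof}

The exceptional events in Propositions \ref{prop:ginibre} and \ref{prop:linear} are invariant under orthogonal conjugation. By Lemma \ref{lem:condition}, both propositions remain true with $B/\sqrt d$ in place of $X$, with constants that do not depend on $N$.

Part (a) of Theorem \ref{thm:main} follows from Proposition \ref{prop:ginibre} and \eqref{eq:angle}, on choosing $\delta$ with $\arcsin(3\delta)\le\epsilon$. For part (b), let $f$ be $\theta_0$-aligned with a nonzero derivative at $\hat x$, and write that derivative as $MB$. Letting $x$ tend to $\hat x$ along rays gives $z'Mz\ge\cos\theta_0\,|z|\,|Mz|$ for all $z$. By Proposition \ref{prop:linear}, the derivative has an eigenvalue with positive real part, so $\hat x$ is unstable. \qed

\end{document}
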